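# Oracle shrinkage of a high-dimensional mean vector over unions of affine families under finite variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a mean vector in $\mathbb R^N$ from $T\ge2$ independent observations with a common mean and unknown covariance matrices bounded by $\sigma^2I$, where $\sigma$ is also unknown. The benchmark is the best shrinkage estimator $A\bar X+b$, with $\|A\|_{\rm op}\le1$, in a union of $M$ given compact families of dimension at most $d$. We construct a bona-fide estimator whose squared error exceeds that of the benchmark, on the same sample, by at most $C\sigma^2(e^{C\kappa/T}-1)$ in expectation, where $\kappa=1+d+\log M$ and $C$ is an absolute constant. A deviation bound also holds. No higher moment and no relation between $N$ and $T$ is needed. When $\kappa\le T$, the remainder is of order $\sigma^2\kappa/T$, which is minimax optimal in the worst case over families. For larger $M$, exponential growth in $(\log M)/T$ is unavoidable. The constant $C$ is very large, and we give an efficient algorithm only for finitely many candidates.

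**Keywords:** aggregation, bona-fide estimator, heavy tails, mean-vector estimation, oracle inequality, shrinkage estimation.

**JEL classification:** C13, C14, C55.

## 1 Introduction

Since James & Stein (1961), shrinkage has been the standard way to improve the sample mean $\bar X$ in high dimension. It requires choosing a target, the variables that share an intensity, and the intensities themselves. The best choices depend on unknown parameters and define an oracle. The statistical problem is to approach this oracle using only the data.

Asimit, Chen & Lassance (2026) study four shrinkage families. They assume i.i.d. sampling, uniformly bounded means and fourth moments, and $N/T=O(1)$. Their Theorems 2, 3, 5 and 6 show that the mean squared errors (MSEs) per variable of a plug-in estimator and of its oracle differ by $o(1)$. Under these assumptions the MSE per variable of $\bar X$ is already $O(1/T)$, so this conclusion does not determine how much of the oracle's gain is recovered. We show that, at a zero mean, each plug-in estimator retains at least a quarter of the MSE of $\bar X$.

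Our objective is a finite-sample oracle inequality that covers many families at once and needs only second moments. Let $\mathcal F$ be a union of $M$ compact families of affine maps, each of dimension at most $d$, whose linear parts have norm at most one. For independent observations with mean $\mu$ and covariance at most $\sigma^2I$, we construct $\hat\mu$ such that

$$
\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\min_{f\in\mathcal F}\|f(\bar X)-\mu\|^2+C\sigma^2\,\frac{1+d+\log M}{T}\tag{1}
$$

whenever $1+d+\log M\le T$.

Two literatures are closest to (1). The first treats non-normal data. Wang et al. (2014) and Bodnar et al. (2019) consider one target and require i.i.d. whitened entries. Beran & Dümbgen (1998) and Xie et al. (2016) allow many intensities but take the variables to be independent. Fathi et al. (2022) require a Stein kernel or a zero-bias distribution. Blanchard et al. (2024) combine several sample means for normal, bounded or fourth-moment data.

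The second literature aggregates affine estimators with leading constant one; see Leung & Barron (2006), Dalalyan & Salmon (2012) and, for recent work on rates, Peng (2026). The closest result is that of Bellec (2018), who obtains a remainder of order $\log M$ for $M$ affine estimators under normal or sub-Gaussian noise with a known or accurately estimated variance. Under heavy tails, Lerasle & Oliveira (2011) select estimators with a leading constant above one, and Mourtada et al. (2021) aggregate a fixed dictionary. Reducing our problem to a fixed dictionary requires holding out data, which inflates the variance of every candidate.

In this context, our results have three features. First, (1) holds with finite variance alone, under any dependence between variables, and the estimator needs no information about the covariance. The observations need not be identically distributed. To our knowledge, this is new even for $d=0$.

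Second, the oracle in (1) uses the full sample and chooses $f$ after seeing both the data and $\mu$. It is therefore stronger than the MSE oracle. For the three low-dimensional families of Asimit et al. (2026), the remainder per variable is $C\sigma^2/(NT)$.

Third, the remainder is optimal in the worst case over families, and we show how it must deteriorate when $\log M$ exceeds $T$.

The construction uses medians of block means (Nemirovsky & Yudin 1983), a minimax fit to directional medians in the spirit of Lugosi & Mendelson (2019), and $Q$-aggregation (Rigollet 2012, Dai et al. 2012, Bellec 2018). The new ingredient is a sample split chosen from the data for each pair of candidates. Lemma 3 shows that this split perturbs the difference of the two candidates by at most a constant multiple of its own size, plus a term of the optimal order.

Section 2 presents the problem, Section 3 the estimator and its guarantees, and Section 4 lower bounds and special cases. Section 5 concludes. The supplementary material contains all proofs.

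## 2 Presentation of the problem

### 2.1 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathrm{MSE}(\tilde\mu):=\mathbb E\|\tilde\mu-\mu\|^2$. Dividing by $N$ gives the convention of Asimit et al. (2026). The median of $q$ numbers is the $\lceil q/2\rceil$-th smallest, and $0/0:=0$. The letter $C$ denotes an absolute constant that may change between occurrences.

For $1\le y\le T$, let $K(y):=2\max\{1,\lfloor y/2\rfloor\}$. This even integer satisfies $K(y)\le T$ and $y/2\le K(y)\le2y$.

### 2.2 Assumptions

**Assumption 1** *The vectors $X_1,\dots,X_T\in\mathbb R^N$, $T\ge2$, are independent with common mean $\mu$, and $\mathbb V[X_i]\preceq\sigma^2I$ for all $i$ and some $\sigma>0$.*

For i.i.d. data with covariance matrix $\Sigma\ne0$, one can take $\sigma^2=\lambda_{\max}(\Sigma)$.

**Assumption 2** *The deterministic family $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_M$ consists of maps $f(x)=Ax+b$ with $\|A\|_{\rm op}\le1$. Each $\mathcal F_j$, as a set of pairs $(A,b)$, is nonempty, compact, and contained in an affine space of dimension $d_j\le d$.*

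The matrices need not be symmetric or commute. A list of $M$ estimators has $d=0$. We define the complexity $\kappa:=1+d+\log M$ and the regret

$$
\mathrm{Reg}(\tilde\mu):=\|\tilde\mu-\mu\|^2-\min_{f\in\mathcal F}\|f(\bar X)-\mu\|^2 .
$$

Note that $\mathrm{MSE}(\tilde\mu)-\min_{f\in\mathcal F}\mathrm{MSE}(f(\bar X))\le\mathbb E[\mathrm{Reg}(\tilde\mu)]$.

### 2.3 Plug-in shrinkage estimators

Let $P:=\mathbf 1\mathbf 1'/N$. The four oracles of Asimit et al. (2026) belong to the following families, with $b=0$ and all coefficients in $[0,1]$.

| Family | Matrix $A$ | $d$ |
|---|---|---|
| St-MSh | $cI$ | $1$ |
| O-LSh | $P+c(I-P)$ | $1$ |
| T-LSh | $c_1P+c_2(I-P)$ | $2$ |
| D-MSh | $\mathrm{diag}(c_1,\dots,c_N)$ | $N$ |

Each free coefficient multiplies an orthogonal projection $\Pi$. Their plug-in estimators set it to $\|\Pi\bar X\|^2/(\|\Pi\bar X\|^2+\mathrm{tr}(\Pi S)/T)$, where $S$ is the unbiased sample covariance matrix.

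**Proposition 1** *Let the data be i.i.d. with finite variance and $\mu=0$. Each of the four plug-in estimators has MSE at least $\mathrm{MSE}(\bar X)/4$. The oracle MSE is at most $\lambda_{\max}(\Sigma)/T$ for O-LSh and is zero for the other three families.*

For $\Sigma=I$, the plug-in estimators thus miss their oracles by at least $(N/4-1)/T$.

## 3 Bona-fide shrinkage over a union of families

### 3.1 The estimator

Fix an even $K$ with $2\le K\le T$, and let $n:=\lfloor T/K\rfloor$ and $\alpha:=n/T\le1/K$. Let $W_1,\dots,W_K$ be the means of $K$ disjoint blocks of $n$ observations. The sample mean $\bar X$ still uses all $T$ observations.

To compare two candidates $f$ and $g$, we need to estimate $\langle f(\bar X)-g(\bar X),\mu\rangle$. Write $h:=f-g$ as $h(x)=Bx+b$, so that $\|B\|_{\rm op}\le2$, and let $\Delta:=h(\bar X)$.

**Step 1: split.** Among the $K/2$ vectors $D_i:=\alpha B(W_{2i-1}-W_{2i})$, select the $q:=\lceil K/4\rceil$ shortest, breaking ties by index. Start from $V=0$ and go through the selected indices in order. Add $D_i$ to $V$ if $\langle V,D_i\rangle\le0$, and subtract it otherwise. The final vector satisfies

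$$
V=\alpha B\Big(\sum_{k\in S_+}W_k-\sum_{k\in S_-}W_k\Big),\qquad\|V\|^2\le\sum_{i\text{ selected}}\|D_i\|^2,\tag{2}
$$

where $S_+$ and $S_-$ are disjoint sets of $q$ blocks. The blocks in $S_-$ cancel from $\Delta+V$, and those in $S_+$ cancel from $\Delta-V$. We estimate $\langle\Delta,\mu\rangle$ by

$$
\psi:=\tfrac12\operatorname*{med}_{k\in S_-}\langle\Delta+V,W_k\rangle+\tfrac12\operatorname*{med}_{k\in S_+}\langle\Delta-V,W_k\rangle .
$$

**Step 2: pilot.** With $\Delta$, $V$ and $\psi$ viewed as functions of $h$, define

$$
\Phi_{jl}(m):=\sup_{h\in\mathcal F_j-\mathcal F_l}\frac{|\langle\Delta,m\rangle-\psi|}{\|\Delta\|+\|V\|},\qquad\hat m\in\operatorname*{argmin}_{m\in\mathbb R^N}\max_{j,l}\Phi_{jl}(m).
$$

The objective is finite, convex and 1-Lipschitz. It depends only on the projection of $m$ onto the span of the vectors $\Delta$, and it is coercive on that span. A minimizer therefore exists.

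**Step 3: aggregation.** Let $\hat\rho$ minimize

$$
\frac12\Big\|\int y\,d\rho-\hat m\Big\|^2+\frac12\int\|y-\hat m\|^2\,d\rho\tag{3}
$$

over probability measures on the compact set $\mathcal F(\bar X):=\{f(\bar X):f\in\mathcal F\}$. The estimator is $\hat\mu:=\int y\,d\hat\rho$.

Minimizers are selected measurably, on the completed probability space. When $d=0$, Step 1 is run $M^2$ times, Step 2 is a linear program, and Step 3 is a convex quadratic program.

### 3.2 Oracle inequality

Theorem 1 is our main result.

**Theorem 1** *Let Assumptions 1 and 2 hold. Fix $x\ge0$ and compute $\hat\mu$ with $K=K(\min\{\kappa+x,T\})$. There is an absolute constant $C$ such that, with*

$$
r:=C\sigma^2\Big(\exp\Big\{\frac{C(\kappa+x)}T\Big\}-1\Big),
$$

*the following holds.*

*i) $\mathbb E[\max\{\mathrm{Reg}(\hat\mu),0\}]\le r$. In particular, $\mathrm{MSE}(\hat\mu)\le\min_{f\in\mathcal F}\mathrm{MSE}(f(\bar X))+r$.*

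*ii) $\mathbb P(\mathrm{Reg}(\hat\mu)>r)\le e^{-x}$.*

*iii) If $\mathcal F$ is convex and $\mu^\circ$ is the point of $\mathcal F(\bar X)$ nearest to $\mu$, then $\hat\mu\in\mathcal F(\bar X)$ and $\mathbb E\|\hat\mu-\mu^\circ\|^2\le r$.*

When $\kappa+x\le T$, we have $r\le C\sigma^2(\kappa+x)/T$, and $x=0$ gives (1). In the Kolmogorov setting $N\le cT$, the restriction $\kappa\le T$ costs nothing in expectation: if $\kappa>T$, then $\bar X$ itself has MSE at most $c\sigma^2\kappa/T$.

Criteria based on unbiased risk estimation do not satisfy (1) under Assumption 1. Take $N=M-1$ and the constant candidates $0,\theta e_1,\dots,\theta e_N$. Let $X_i=T\theta\zeta_ie_{J_i}$, where $J_i$ is uniform and, independently, $\zeta_i$ equals $\pm1$ with probability $1/(2T)$ each and $0$ otherwise. Then $\mu=0$ and $\sigma^2=T\theta^2/N$. With probability at least $1/(2e)$, $\bar X$ equals a nonzero candidate. Both least squares and (3) with $\bar X$ in place of $\hat m$ return that candidate. Their expected regret is at least $\sigma^2N/(2eT)$, which is linear in $M$.

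### 3.3 Families of unequal complexity

If an upper bound on $\sigma$ is available, each family can be charged only for its own complexity.

**Theorem 2** *Let Assumptions 1 and 2 hold and let $\bar\sigma\ge\sigma$ be known. Let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$ and $\kappa_j:=1+d_j+\log(1/\pi_j)\le T$ for all $j$. There are an estimator $\hat\mu^\pi$ and a random variable $\xi\ge0$ with $\mathbb E[\xi]\le1$ such that*

$$
\|\hat\mu^\pi-\mu\|^2\le\min_j\Big\{\min_{f\in\mathcal F_j}\|f(\bar X)-\mu\|^2+\frac{C\bar\sigma^2\kappa_j}T\Big\}+\frac{C\bar\sigma^2\xi}T .
$$

For example, give each variable in a set $G$ its own intensity and all other variables a common one. Take $\pi_G=2^{-|G|-1}/\binom N{|G|}$ and keep the sets with $\kappa_G\le T$. The estimator then adapts between St-MSh and D-MSh, paying $C\bar\sigma^2(1+|G|\log(eN))/T$ for the set $G$.

## 4 Optimality and special cases

### 4.1 Lower bounds

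Define the minimax regret

$$
\mathcal R(\mathcal F):=\inf_{\tilde\mu}\sup\Big\{\mathrm{MSE}(\tilde\mu)-\min_{f\in\mathcal F}\mathrm{MSE}(f(\bar X))\Big\}.
$$

The supremum runs over i.i.d. samples satisfying Assumption 1 with a given $\sigma$, which $\tilde\mu$ may use.

**Theorem 3** *For every $T\ge2$, the following holds.*

*i) For the D-MSh family with $N=d\ge1$, $\mathcal R(\mathcal F)\ge\sigma^2d/(10T)$. This remains true for normal data with known covariance matrix $\sigma^2I$.*

*ii) For $N=M\ge2$ and the coordinate projections $\mathcal F=\{e_je_j':j\le M\}$,*

$$
\mathcal R(\mathcal F)\ge\frac{\sigma^2}4\big(M^{1/T}-1\big)\ge\frac{\sigma^2\log M}{4T}.
$$

Exclude the trivial case $(d,M)=(0,1)$. By Theorems 1 and 3, the largest value of $\mathcal R(\mathcal F)$ over all $N$ and all families in Assumption 2 is of order $\sigma^2\kappa/T$ when $\kappa\le T$. For $d=0$ and every $M\ge2$, it lies between $\sigma^2(M^{1/T}-1)/4$ and $C\sigma^2(M^{C/T}-1)$. The logarithmic price known for normal data is therefore attainable under finite variance exactly in the range $\log M=O(T)$.

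Part i) also shows that no estimator can uniformly match the D-MSh oracle up to $o(\mathrm{MSE}(\bar X))$.

### 4.2 Special cases

**Corollary 1** *Let Assumption 1 hold. In each of the following cases, there is a bona-fide estimator, not using $\sigma$, whose MSE exceeds the smallest MSE in the class by at most the stated amount.*

*i) The St-MSh, O-LSh and T-LSh families together: $C\sigma^2/T$, for all $N$ and $T\ge2$.*

*ii) T-LSh with separate coefficients in each group, for any of $M$ given partitions of the variables into at most $G$ groups: $C\sigma^2(G+\log M)/T$, provided $G+\log M\le T$.*

*iii) The matrices $\mathrm{diag}(c)$ with $0\le c_1\le\dots\le c_N\le1$: $C\sigma^2N^{1/3}\log^{2/3}(N+1)/T$, provided $N^{1/3}\log^{2/3}(N+1)\le T$.*

For i.i.d. data, the remainder in part i) is $C\lambda_{\max}(\Sigma)/\mathrm{tr}(\Sigma)$ times $\mathrm{MSE}(\bar X)$. It is negligible whenever the effective rank diverges, in contrast with Proposition 1. Part ii) covers the choice among competing industry classifications of stocks. Part iii) treats monotone intensities, as in Beran & Dümbgen (1998), but with arbitrarily dependent variables.

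## 5 Conclusion & Discussion

Finite variance suffices to match the best estimator in a union of affine shrinkage families, without knowing the covariance and at the optimal price when $\kappa\le T$.

Our results have limitations. The constants are not optimized and are far too large for numerical use, although the estimator in Theorem 1 does not involve them. We make no claim about empirical performance. For $d\ge1$, we have no efficient general algorithm for the supremum in Step 2. We do not estimate the MSE itself, and Theorem 2 needs a bound on $\sigma$. The optimal dependence on $d$ when $d\gg T$, the exact exponent of $M$ when $\log M\gg T$, and serial dependence remain open.

## References

Asimit, V., Chen, Z. & Lassance, N. (2026), 'Distribution-free shrinkage of high-dimensional mean vector', *Journal of Business & Economic Statistics*, forthcoming.

Bellec, P. C. (2018), 'Optimal bounds for aggregation of affine estimators', *Annals of Statistics* **46**(1), 30–59.

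Beran, R. & Dümbgen, L. (1998), 'Modulation of estimators and confidence sets', *Annals of Statistics* **26**(5), 1826–1856.

Blanchard, G., Fermanian, J.-B. & Marienwald, H. (2024), 'Estimation of multiple mean vectors in high dimension', arXiv:2403.15038.

Bodnar, T., Okhrin, O. & Parolya, N. (2019), 'Optimal shrinkage estimator for high-dimensional mean vector', *Journal of Multivariate Analysis* **170**, 63–79.

Dai, D., Rigollet, P. & Zhang, T. (2012), 'Deviation optimal learning using greedy $Q$-aggregation', *Annals of Statistics* **40**(3), 1878–1905.

Dalalyan, A. S. & Salmon, J. (2012), 'Sharp oracle inequalities for aggregation of affine estimators', *Annals of Statistics* **40**(4), 2327–2355.

de la Peña, V. H. & Giné, E. (1999), *Decoupling: From Dependence to Independence*, Springer.

Devroye, L., Lerasle, M., Lugosi, G. & Oliveira, R. I. (2016), 'Sub-Gaussian mean estimators', *Annals of Statistics* **44**(6), 2695–2725.

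Fathi, M., Goldstein, L., Reinert, G. & Saumard, A. (2022), 'Relaxing the Gaussian assumption in shrinkage and SURE in high dimension', *Annals of Statistics* **50**(5), 2737–2766.

James, W. & Stein, C. (1961), 'Estimation with quadratic loss', *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1**, 361–379.

Lerasle, M. & Oliveira, R. I. (2011), 'Robust empirical mean estimators', arXiv:1112.3914.

Leung, G. & Barron, A. R. (2006), 'Information theory and mixing least-squares regressions', *IEEE Transactions on Information Theory* **52**(8), 3396–3410.

Lugosi, G. & Mendelson, S. (2019), 'Sub-Gaussian estimators of the mean of a random vector', *Annals of Statistics* **47**(2), 783–794.

Mourtada, J., Vaškevičius, T. & Zhivotovskiy, N. (2021), 'Distribution-free robust linear regression', arXiv:2102.12919.

Nemirovsky, A. S. & Yudin, D. B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley.

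Peng, J. (2026), 'Optimal rates for aggregation of affine estimators', arXiv:2609.07166.

Rigollet, P. (2012), 'Kullback–Leibler aggregation and misspecified generalized linear models', *Annals of Statistics* **40**(2), 639–665.

Wang, C., Tong, T., Cao, L. & Miao, B. (2014), 'Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices', *Journal of Multivariate Analysis* **125**, 222–232.

Xie, X., Kou, S. C. & Brown, L. (2016), 'Optimal shrinkage estimation of mean parameters in family of distributions with quadratic variance', *Annals of Statistics* **44**(2), 564–597.

# Supplementary Material

Section A states and proves four lemmas. Section B proves the results of the main text.

## A Useful Lemmas

### A.1 Lemma statements

Let $Y_k:=W_k-\mu$ and $s^2:=\sigma^2/n\le2\sigma^2K/T$. The vectors $Y_k$ are independent and centered, with $\mathbb V[Y_k]\preceq s^2I$.

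Lemma 1 bounds a supremum by the dimension of a polynomial space, as in the classical Christoffel-function argument.

**Lemma 1** *Let $u:\mathbb R^D\to\mathbb R^N$ be a deterministic homogeneous polynomial map of degree $g$, and let $S\subseteq\{1,\dots,K\}$ be nonempty. Then*

$$
\mathbb E\sup_{\theta\in\mathbb R^D}\prod_{k\in S}\frac{\langle u(\theta),Y_k\rangle^2}{s^2\|u(\theta)\|^2}\le2^{g|S|+D-1}.
$$

Fix a pair $(j,l)$. For $h\in\mathcal F_j-\mathcal F_l$, write $a_k:=\alpha BY_k$. For $\chi\in\{-1,0,1\}^K$, consider the three vectors

$$
\Delta+\sum_k\chi_ka_k,\qquad B'\Big(\Delta+\sum_k\chi_ka_k\Big),\qquad B'\sum_{k:\chi_k=1}a_k.\tag{A1}
$$

Let $\Gamma_{jl}$ be the larger of $1$ and the supremum of

$$
\prod_{k\in S}\frac{\langle u,Y_k\rangle^2}{s^2\|u\|^2}
$$

over all $h$, all $\chi$, all vectors $u$ in (A1), and all nonempty $S\subseteq\{k:\chi_k=-1\}$. For such $u$ and $S$ with $u\ne0$, and any $\lambda\ge0$, the definition gives

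$$
|\langle u,Y_k\rangle|\ge\lambda s\|u\|\ \text{ for all }k\in S\quad\Longrightarrow\quad\lambda^{2|S|}\le\Gamma_{jl}.\tag{A2}
$$

Because this holds for all choices simultaneously, $h$, $\chi$ and $S$ may depend on the data.

**Lemma 2** *$\mathbb E[\Gamma_{jl}]\le b_{jl}:=4\cdot16^K\,2^{d_j+d_l}$.*

Lemma 3 is the key step, and it holds for every sample.

**Lemma 3** *Let $\beta:=\min\{1/2,432/K\}$ and $\varepsilon_{jl}:=s\Gamma_{jl}^\beta$.*

*i) $\Phi_{jl}(\mu)\le\varepsilon_{jl}$.*

*ii) $\|V\|\le2^{17}(\|\Delta\|+\varepsilon_{jl})$ for every $h\in\mathcal F_j-\mathcal F_l$.*

*iii) If $\eta\ge\max\{\varepsilon_{jl},\Phi_{jl}(m)\}$, then for every $h\in\mathcal F_j-\mathcal F_l$,*

$$
2\langle\Delta,m-\mu\rangle-\tfrac12\|\Delta\|^2\le2^{40}\eta^2 .
$$

Lemma 4 is the standard $Q$-aggregation inequality; compare Bellec (2018, Proposition 3.2).

**Lemma 4** *Fix $m\in\mathbb R^N$ and real numbers $p_1,\dots,p_M$. Let $\hat\rho$ minimize*

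$$
Q(\rho):=\frac12\Big\|\int y\,d\rho-m\Big\|^2+\int\Big(\frac12\|y-m\|^2+p_l\Big)d\rho
$$

*over probability measures on pairs $(l,y)$ with $y\in\mathcal F_l(\bar X)$, and let $\hat y:=\int y\,d\hat\rho$. For every $j$ and $y^*\in\mathcal F_j(\bar X)$,*

$$
\|\hat y-\mu\|^2-\|y^*-\mu\|^2\le p_j+\int\Big(2\langle y-y^*,m-\mu\rangle-\frac12\|y-y^*\|^2-p_l\Big)d\hat\rho .
$$

### A.2 Proof of Lemma 1

Let $p:=|S|$. The tensor $u(\theta)^{\otimes p}$ is a homogeneous polynomial of degree $gp$ in $\theta$. It therefore lies in the span $E$ of its coefficients, and

$$
\dim E\le\binom{gp+D-1}{D-1}\le2^{gp+D-1}.
$$

Let $Z:=\bigotimes_{k\in S}Y_k$. We have $\prod_{k\in S}\langle u,Y_k\rangle=\langle u^{\otimes p},Z\rangle$ and $\|u^{\otimes p}\|=\|u\|^p$. Hence the supremum is at most $\|\Pi_EZ\|^2/s^{2p}$, where $\Pi_E$ is the orthogonal projection onto $E$. By independence,

$$
\mathbb E[ZZ']=\bigotimes_{k\in S}\mathbb V[Y_k]\preceq s^{2p}I,
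$$

so $\mathbb E\|\Pi_EZ\|^2\le s^{2p}\dim E$. ∎

### A.3 Proof of Lemma 2

The set $\mathcal F_j-\mathcal F_l$ lies in the linear span of $D=d_j+d_l+1$ fixed affine maps. In the corresponding coordinates $\theta$, each vector in (A1) is a homogeneous polynomial of degree one or two. Moreover, $\Delta+\sum_k\chi_ka_k=h(\bar X+\alpha\sum_k\chi_kY_k)$, and

$$
\bar X+\alpha\sum_k\chi_kY_k=\mu+\frac1T\sum_{i\text{ in no block}}(X_i-\mu)+\alpha\sum_k(1+\chi_k)Y_k .
$$

None of the three polynomials therefore involves a block with $\chi_k=-1$.

Fix $(\chi,S)$ and condition on all observations outside the blocks in $S$. Lemma 1 bounds the expected supremum for each polynomial by $2^{2K+d_j+d_l}$. There are at most $4^K$ pairs $(\chi,S)$. Thus $\mathbb E[\Gamma_{jl}]\le1+3\cdot4^K2^{2K+d_j+d_l}\le b_{jl}$. ∎

### A.4 Proof of Lemma 3

We drop the subscripts of $\Gamma$ and $\varepsilon$ and fix $h$.

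**Part i).** Since $|S_+|=|S_-|$, we have $V=\sum_k\chi_ka_k$, where $\chi$ equals $\pm1$ on $S_\pm$ and $0$ elsewhere. Let $u:=\Delta+V$. At least $p:=\lceil q/2\rceil$ indices $k\in S_-$ satisfy

$$
|\langle u,Y_k\rangle|\ge\big|\operatorname*{med}_{i\in S_-}\langle u,Y_i\rangle\big|.
$$

Because $1/(2p)\le\min\{1/2,4/K\}\le\beta$, (A2) bounds the absolute value of this median by $s\Gamma^{1/(2p)}\|u\|\le\varepsilon\|u\|$. The same argument with $-\chi$ applies to $\Delta-V$ and $S_+$. Since medians commute with shifts,

$$
|\psi-\langle\Delta,\mu\rangle|\le\frac\varepsilon2\big(\|\Delta+V\|+\|\Delta-V\|\big)\le\varepsilon(\|\Delta\|+\|V\|).
$$

**Part ii).** Note that $D_i=a_{2i-1}-a_{2i}$.

First let $K\le864$, so that $\beta=1/2$. Let $z:=\Delta-a_k$ and apply (A2) with $u=B'z$ and $S=\{k\}$. This gives $|\langle z,a_k\rangle|=\alpha|\langle B'z,Y_k\rangle|\le\varepsilon\|z\|$, because $\alpha\le1/2$ and $\|B\|_{\rm op}\le2$. Hence

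$$
\|\Delta\|^2\ge\|z\|^2-2\varepsilon\|z\|+\|a_k\|^2\ge\|a_k\|^2-\varepsilon^2 .
$$

By (2), $\|V\|^2\le4q\max_k\|a_k\|^2\le864(\|\Delta\|^2+\varepsilon^2)$, which suffices.

Now let $K>864$, so that $\beta=432/K$, and set

$$
t_0:=\max\{2^{16},\ \Gamma^\beta,\ 12\|\Delta\|/s\}.
$$

We show that fewer than $K/4$ blocks satisfy $\|a_k\|^2>t_0^2s^2/K$. For $t\ge t_0$, define

$$
J(t):=\{k:\ t^2s^2/K<\|a_k\|^2\le t^3s^2/K\}.
$$

Both $\sum_{k\in J(t)}\|a_k\|^2$ and $\|\Delta\|^2$ are at most $t^3s^2$.

*Claim.* Let $z$ be $\Delta+\sum_k\chi_ka_k$ or $\sum_{k:\chi_k=1}a_k$, and suppose $\|z\|^2\le16t^3s^2$. Then at most $2\log\Gamma/\log t$ indices $k$ satisfy both $\chi_k=-1$ and $|\langle z,a_k\rangle|\ge t^2s^2/(2K)$.

To see this, let $u:=B'z$, so that $\|u\|\le8t^{3/2}s$. For each such index,

$$
|\langle u,Y_k\rangle|=\frac{|\langle z,a_k\rangle|}\alpha\ge\frac{t^2s^2}2\ge\frac{\sqrt t}{16}\,s\|u\|\ge t^{1/4}s\|u\|.
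$$

In particular, $u\ne0$ if such an index exists, and (A2) proves the claim.

Split $J(t)$ into $J_1:=\{k\in J(t):\langle\Delta,a_k\rangle\le\|a_k\|^2/2\}$ and $J_2:=J(t)\setminus J_1$.

*The set $J_1$.* We use random signs, as in decoupling arguments (de la Peña & Giné 1999). Keep the data fixed. Draw independent uniform signs $\chi_k$ for $k\in J_1$, set $\chi_k=0$ elsewhere, and let $z:=\Delta+\sum_k\chi_ka_k$. Then $\mathbb E_\chi\|z\|^2\le2t^3s^2$, so $\mathbb P_\chi(\|z\|^2>16t^3s^2)\le1/8$.

For $k\in J_1$, conditionally on $\chi_k=-1$, the variable $\langle z,a_k\rangle$ is symmetric about

$$
\langle\Delta,a_k\rangle-\|a_k\|^2\le-\frac{t^2s^2}{2K}.
$$

Let $\nu$ count the indices $k\in J_1$ with $\chi_k=-1$ and $\langle z,a_k\rangle\le-t^2s^2/(2K)$. Then $\mathbb E_\chi[\nu]\ge|J_1|/4$. Since $\nu\le|J_1|$,

$$
\mathbb E_\chi\big[\nu\,\mathbb 1\{\|z\|^2\le16t^3s^2\}\big]\ge|J_1|/8 .
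$$

The claim now gives $|J_1|\le16\log\Gamma/\log t$.

*The set $J_2$.* Choose $L\subseteq J_2$, maximal under inclusion, such that $z:=\sum_{k\in L}a_k$ and $w:=\sum_{k\in L}\|a_k\|^2$ satisfy $\|z\|^2\le2w$. The empty set qualifies, so $L$ exists.

For $k\in J_2\setminus L$, maximality gives $\|z+a_k\|^2>2w+2\|a_k\|^2$. Therefore $2\langle z,a_k\rangle>\|a_k\|^2>t^2s^2/K$. Also, $\|z\|^2\le2t^3s^2$. Applying the claim with $\chi=1$ on $L$ and $\chi=-1$ elsewhere gives $|J_2\setminus L|\le2\log\Gamma/\log t$.

By the definition of $J_2$, we have $w/2\le\langle\Delta,z\rangle\le\|\Delta\|\sqrt{2w}$. Thus $w\le8\|\Delta\|^2$, and $|L|\le8K\|\Delta\|^2/(ts)^2$.

*Summing over scales.* We have shown that

$$
|J(t)|\le\frac{18\log\Gamma}{\log t}+\frac{8K\|\Delta\|^2}{t^2s^2}.
$$

Let $t_{i+1}:=t_i^{3/2}$ for $i\ge0$. The sets $J(t_i)$ partition $\{k:\|a_k\|^2>t_0^2s^2/K\}$. Moreover, $\sum_i1/\log t_i=3/\log t_0$ and $\sum_it_i^{-2}\le2t_0^{-2}$. The number of such blocks is therefore at most

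$$
\frac{54\log\Gamma}{\log t_0}+\frac{16K\|\Delta\|^2}{t_0^2s^2}\le\frac K8+\frac K9<\frac K4 .
$$

At least $K/2-\lfloor K/4\rfloor=q$ pairs contain none of these blocks. Every selected $D_i$ thus satisfies $\|D_i\|^2\le4t_0^2s^2/K$. By (2), $\|V\|^2\le2t_0^2s^2$. Finally, $t_0s\le2^{16}\varepsilon+12\|\Delta\|$, which proves part ii).

**Part iii).** By parts i) and ii),

$$
|\langle\Delta,m-\mu\rangle|\le\big(\Phi_{jl}(m)+\Phi_{jl}(\mu)\big)(\|\Delta\|+\|V\|)\le2^{19}\eta(\|\Delta\|+\eta).
$$

The result follows from $2^{20}\eta\|\Delta\|-\|\Delta\|^2/2\le2^{39}\eta^2$. ∎

### A.5 Proof of Lemma 4

Let $\delta$ be the point mass at $(j,y^*)$. The function $t\mapsto Q((1-t)\hat\rho+t\delta)$ is a polynomial of degree at most two. Its $t^2$ coefficient is $\|\hat y-y^*\|^2/2$, and its derivative at zero is nonnegative. Therefore

$$
\|y^*-m\|^2+p_j\ge Q(\hat\rho)+\tfrac12\|\hat y-y^*\|^2=\|\hat y-m\|^2+\int\Big(\tfrac12\|y-y^*\|^2+p_l\Big)d\hat\rho .
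$$

The equality uses $\int\|y-v\|^2d\hat\rho=\|\hat y-v\|^2+\int\|y-\hat y\|^2d\hat\rho$ with $v=m$ and $v=y^*$. To conclude, substitute into the identity

$$
\|\hat y-\mu\|^2-\|y^*-\mu\|^2=\|\hat y-m\|^2-\|y^*-m\|^2+2\langle\hat y-y^*,m-\mu\rangle .\qquad∎
$$

## B Proofs of Theorems

### B.1 Proof of Theorem 1

**Parts i) and ii).** Let $\Gamma:=\max_{j,l}\Gamma_{jl}$ and $\eta:=s\Gamma^\beta$. By Lemma 3 i) and the definition of $\hat m$, we have $\Phi_{jl}(\hat m)\le\eta$ for all $j,l$. Apply Lemma 4 with $m=\hat m$, zero penalties, and $y^*$ a point of $\mathcal F(\bar X)$ nearest to $\mu$. Each $y-y^*$ equals $h(\bar X)$ for some $h\in\mathcal F_l-\mathcal F_j$, so Lemma 3 iii) gives

$$
\mathrm{Reg}(\hat\mu)\le2^{40}s^2\Gamma^{2\beta}.
$$

By Lemma 2, $\mathbb E[\Gamma]\le4\cdot16^K4^dM^2\le4\cdot16^Ke^{2\kappa}$. Let $\bar\Gamma:=4\cdot16^Ke^{2\kappa+x}$. Since $2\beta\le1$, Jensen's inequality gives $\mathbb E[\Gamma^{2\beta}]\le\bar\Gamma^{2\beta}$. Markov's inequality gives $\mathbb P(\Gamma>\bar\Gamma)\le e^{-x}$. As $2\beta\le864/K$, both parts hold with $r$ replaced by

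$$
2^{40}s^2\bar\Gamma^{2\beta}\le C\sigma^2\frac KT\exp\Big\{\frac{1728(\kappa+x)}K\Big\}.
$$

If $\kappa+x\le T$, then $(\kappa+x)/2\le K\le2(\kappa+x)$, and the right side is at most $C\sigma^2(\kappa+x)/T$. Otherwise $T/2\le K\le T$, and it is at most $C\sigma^2\exp\{3456(\kappa+x)/T\}$. In both cases it is at most $r$, for a large enough absolute constant.

**Part iii).** The set $\mathcal F(\bar X)$ is compact and convex, so it contains $\hat\mu$. The projection inequality gives $\|\hat\mu-\mu^\circ\|^2\le\mathrm{Reg}(\hat\mu)$, and part i) applies. ∎

### B.2 Proof of Theorem 2

For each pair $(j,l)$, define $\Phi_{jl}$, $\Gamma_{jl}$, $b_{jl}$ and $\varepsilon_{jl}$ using $K=K(\max\{\kappa_j,\kappa_l\})$ blocks. Let

$$
\xi:=\sum_{j,l}\pi_j\pi_l\,\Gamma_{jl}/b_{jl}.
$$

Lemma 2 gives $\mathbb E[\xi]\le1$. Since $\kappa_j+\kappa_l\le4K$, we have $\Gamma_{jl}\le\xi b_{jl}/(\pi_j\pi_l)\le4\cdot16^Ke^{4K}\xi$. By concavity, $\xi^{2\beta}\le1+2\beta\xi\le1+864\xi/K$. Hence, for an absolute constant $C_1$,

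$$
\varepsilon_{jl}^2\le\eta_{jl}^2:=C_1\bar\sigma^2(\kappa_j+\kappa_l+\xi)/T .
$$

Let $\hat m$ minimize

$$
\max_{j,l}\big\{\Phi_{jl}(m)^2-C_1\bar\sigma^2(\kappa_j+\kappa_l)/T\big\}.
$$

A minimizer exists for the reason given in Step 2. By Lemma 3 i), the objective at $\mu$ is at most $C_1\bar\sigma^2\xi/T$. Thus $\Phi_{jl}(\hat m)\le\eta_{jl}$ for all $j,l$.

Let $\hat\mu^\pi$ be the aggregate of Lemma 4 with $m=\hat m$ and $p_l:=2^{40}C_1\bar\sigma^2\kappa_l/T$. For $y^*\in\mathcal F_j(\bar X)$, Lemmas 3 iii) and 4 give

$$
\|\hat\mu^\pi-\mu\|^2-\|y^*-\mu\|^2\le p_j+\max_l\big(2^{40}\eta_{lj}^2-p_l\big)=2p_j+2^{40}C_1\bar\sigma^2\xi/T .\qquad∎
$$

### B.3 Proof of Theorem 3

In each part, we bound the supremum from below by an average over a prior.

**Part i).** Let $v:=\sigma^2/T$, $X_i\sim\mathcal N(\mu,\sigma^2I)$, and $\mu_k=\sqrt v\,g_k$ with independent standard normal $g_k$. The Bayes risk per variable is $v/2$. The oracle MSE for variable $k$ is

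$$
\frac{vg_k^2}{1+g_k^2}\le\frac{v|g_k|}2 ,
$$

whose mean is at most $v/\sqrt{2\pi}<0.4v$. The difference is at least $v/10$ per variable.

**Part ii).** We use two-point laws under which a sample can look constant, as in Devroye et al. (2016). Let $p:=M^{-1/T}$ and $\theta^2:=\sigma^2(1-p)/p=\sigma^2(M^{1/T}-1)$.

Under the law $\mathbb P_j$, variable $j$ always equals $\theta$. The other variables are independent, and equal $\theta$ with probability $p$ and $-\theta p/(1-p)$ otherwise. They have mean zero and variance $\sigma^2$. Thus $\mu=\theta e_j=e_je_j'\bar X$, and the oracle MSE is zero.

Draw $j$ uniformly. The posterior is uniform over the $L$ variables that equal $\theta$ in all $T$ observations, and $L-1$ is binomial with parameters $M-1$ and $p^T=1/M$. The Bayes risk is

$$
\theta^2\,\mathbb E\Big[1-\frac1L\Big]\ge\frac{\theta^2}2\Big(1-\Big(1-\frac1M\Big)^{M-1}\Big)\ge\frac{\theta^2}4 .\qquad∎
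$$

### B.4 Proof of Proposition 1

Fix a projection $\Pi$ with a free coefficient, and let $U:=\|\Pi\bar X\|^2$ and $v:=\mathrm{tr}(\Pi S)/T$. When $\mu=0$, both have expectation $\mathrm{tr}(\Pi\Sigma)/T$. The loss on this component is

$$
\frac{U^3}{(U+v)^2}\ge\frac{2U-v}4,
$$

because $4U^3-(2U-v)(U+v)^2=(U-v)^2(2U+v)\ge0$. Its expectation is therefore at least $\mathrm{tr}(\Pi\Sigma)/(4T)$. The unshrunk component of O-LSh has expected loss $\mathrm{tr}(P\Sigma)/T\le\lambda_{\max}(\Sigma)/T$. Summing over the orthogonal components gives the lower bound. Setting all free coefficients to zero gives the statements about the oracles. ∎

### B.5 Proof of Corollary 1

**Parts i) and ii).** The T-LSh family contains the St-MSh and O-LSh families. Apply Theorem 1 with $x=0$ and $(M,d)=(1,2)$ for part i), and with $d=2G$ for part ii).

**Part iii).** Let $g:=\lceil(N/\log(N+1))^{1/3}\rceil$. Let $\mathcal F$ consist of the matrices $\mathrm{diag}(c)$ with $c$ nondecreasing and entries in $\{1-(i/g)^2:0\le i\le g\}$. Then $d=0$ and $M\le(N+1)^g$, so $\kappa\le CN^{1/3}\log^{2/3}(N+1)$.

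Let $c^*$ minimize the MSE over all nondecreasing vectors in $[0,1]^N$. Round each $\sqrt{1-c_k^*}$ down to a multiple of $1/g$. This preserves monotonicity and leaves entries equal to $0$ or $1$ unchanged.

Consider a level set of $c^*$ with value $\gamma\in(0,1)$. Let $a$ and $v$ be the sums of $\mu_k^2$ and $\mathbb V[\bar X_k]$ over this set, so that its contribution to the MSE is $(1-\gamma)^2a+\gamma^2v$. The value $\gamma$ can be perturbed in both directions, so optimality gives $(1-\gamma)(a+v)=v$. Rounding moves $\gamma$ by at most $2\sqrt{1-\gamma}/g$. The contribution thus increases by at most

$$
(a+v)\frac{4(1-\gamma)}{g^2}=\frac{4v}{g^2}.
$$

The total increase is at most $4N\sigma^2/(Tg^2)\le4\sigma^2N^{1/3}\log^{2/3}(N+1)/T$. Adding the remainder of Theorem 1 with $x=0$ gives the result. ∎
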